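\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\res}{res}

\title{A sharp threshold for the existence of Clarke stationary Nash equilibria in multi-leader--multi-follower games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-leader--multi-follower game (MLMFG) often has no equilibrium, so methods based on the followers' response function aim at a Clarke stationary Nash equilibrium instead.
We ask when this weaker object exists.
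Let $l$ be the number of followers' constraints, $n$ the total number of leaders' variables, and $n_1$ the number of variables of the smallest leader.
For quadratic followers, we prove that it exists generically if and only if $\min\{l,n\}\le n_1+1$.
The usual fixed point argument stops at $n_1$; the last dimension comes from Helly's theorem.
In all remaining dimensions we construct open sets of games, even with a single follower, in which no point is approximately stationary for all leaders.
We also show that decoupled followers allow existence beyond the threshold, and that deciding existence is NP-hard.
\end{abstract}

\section{Introduction}

In a multi-leader--multi-follower game (MLMFG), several leaders compete while anticipating the Nash equilibrium that the followers will play afterwards.
Electricity markets and the pricing of computing resources are typical applications; see the surveys \cite{Aussel,Hu}.
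If the followers' response $y(x)$ to the leaders' strategies $x$ is unique, substituting it into the leaders' costs gives a single-level game with Lipschitz costs $\Theta^\nu$.

This game may have no Nash equilibrium \cite{PangFukushima}, and existence theorems rely on convexity of the costs \cite{Herty} or on a potential \cite{Kulkarni}.
It is therefore common to ask only that each leader be Clarke stationary in its own variables.
Such a point is called a C-stationary Nash equilibrium.
Conditions of this kind go back at least to Outrata \cite{Outrata}; see also \v{C}ervinka \cite{Cervinka}.
Hori, Tsuyuguchi and Fukuda \cite{HTF} proposed to compute these points by smoothing $y$.
Their smoothed games have stationary equilibria whenever the leaders' strategy sets are compact and convex.
The limits are C-stationary under an additional hypothesis, namely that limits of the smoothed partial Jacobians belong to the partial generalized Jacobians of $y$.

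This raises a question that does not depend on any method: does the target exist?
The standard existence proof applies Kakutani's theorem to the partial subdifferentials; see Cui and Pang \cite[Proposition 11.2.2]{Cui} and Koren and Taitler \cite[Theorem 3.2]{Koren}.
It needs these mappings to have closed graphs jointly in all players' variables.
Koren and Taitler give a game in which this condition fails, but leave existence without it unsettled.
Xiao \cite[Proposition 2.1]{Xiao} states existence for all Lipschitz games; our examples show that some further hypothesis is needed.

In this paper we answer the question in terms of dimensions.
Let leader $\nu$ have $n_\nu$ variables, with $n_1\le\dots\le n_N$ and $n:=\sum_\nu n_\nu$.
Let the followers have $l$ inequality constraints in total, and put $\kappa:=\min\{l,n\}$.
For followers in general position, the closed graph condition holds if $\kappa\le n_1$.
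Our contributions concern the remaining cases:
\begin{enumerate}
\item If $\kappa=n_1+1$, a C-stationary Nash equilibrium can fail to exist, but one exists after almost every linear perturbation of the leaders' costs. No convexity of these costs is required, and the followers may be nonlinear;
\item If $\kappa\ge n_1+2$, there is an open set of quadratic games whose stationarity residual is at least $1/2$ everywhere. Thus the failure lies in the solution concept, and no choice of smoothing can repair it;
\item If the followers are decoupled, generic existence also holds whenever $\kappa\le n_2$, however small $n_1$ is;
\item It is NP-hard to distinguish games that have a Nash equilibrium from games whose residual is at least $1/2$ everywhere. Carvalho et al.\ \cite{Carvalho} proved hardness of the existence of global equilibria in a related model; our result covers the first-order relaxations too.
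\end{enumerate}

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:model} sets up the model and states the main theorem.
Existence is proved in Section~\ref{sec:exist}, and nonexistence and hardness in Section~\ref{sec:non}.
Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\nabla F$ for the transposed Jacobian, $\co$ for the convex hull, $\ri$ for the relative interior, and $\Nc_K$ for the normal cone of a convex set $K$.
Positive definite matrices need not be symmetric; their principal minors are positive.
For a locally Lipschitz function $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\nabla f(x^k)$ as $x^k\to x$, and any prescribed null set of points $x^k$ may be ignored \cite[Theorem 2.5.1]{Clarke}.
For $u\in[0,1]^J$ and $S\subset J$, let
\[
p_S(u):=\prod_{i\in S}u_i\prod_{i\in J\setminus S}(1-u_i).
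\]
These weights sum to one, and they interpolate every function that is affine in each $u_i$ from its values at the vertices.

\begin{lemma}[{Helly; \cite[Theorem 21.6]{Rockafellar}}]\label{lem:helly}
In an affine space of dimension $e$, any $e+2$ convex sets have a common point if every $e+1$ of them do.
\end{lemma}

We call a set-valued mapping \emph{admissible} if it has a compact graph and nonempty convex values.
Admissibility is preserved by sums and by multiplication with continuous scalar functions.
An admissible mapping extends admissibly to any larger compact domain: take the convex hull of its values at the nearest points of its domain, or $\{0\}$ if that domain is empty.

\begin{lemma}\label{lem:kakutani}
If $K\subset\R^e$ is nonempty, compact and convex, and $\Phi\colon K\rightrightarrows\R^e$ is admissible, then $0\in\Phi(v)+\Nc_K(v)$ for some $v\in K$.
\end{lemma}
\begin{proof}
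Apply Kakutani's theorem to $(v,f)\mapsto\{\mathrm{proj}_K(v-f)\}\times\Phi(v)$ on the product of $K$ and a large ball.
\end{proof}

\section{The multi-leader--multi-follower games}\label{sec:model}

There are $N\ge2$ leaders.
Leader $\nu$ chooses $x^\nu\in X^\nu\subset\R^{n_\nu}$ and has cost $\theta^\nu(x,y)$, where $x\in X:=X^1\times\dots\times X^N$ and $y\in\R^m$.
Follower $\omega$ minimizes $\gamma^\omega(x,y^\omega,y^{-\omega})$ subject to $g^\omega(x,y^\omega)\le0$.
Let $G$ stack the gradients $\nabla_{y^\omega}\gamma^\omega$, and let $g=(g_1,\dots,g_l)$ stack the constraints.
The following is assumed throughout.

\begin{assumption}\label{as:basic}
Each $X^\nu$ is a nonempty polytope, and $\theta^\nu,\gamma^\omega,g$ are of class $C^\infty$.
Each $g_i(x,\cdot)$ is convex, and $\nabla_yG$ is positive definite.
For every $x$ in a neighborhood of $X$, the followers' game has a Nash equilibrium at which the linear independence constraint qualification (LICQ) holds.
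\end{assumption}

The followers' Karush--Kuhn--Tucker (KKT) system
\begin{equation}\label{eq:kkt}
G(x,y)+\nabla_yg(x,y)\lambda=0,\qquad g(x,y)+z=0,\qquad 0\le\lambda\perp z\ge0
\end{equation}
then has a unique solution $(y(x),z(x),\lambda(x))$, which is locally Lipschitz by strong regularity \cite{Robinson}; see also \cite[Section 4]{HTF}.
Put $\Theta^\nu(x):=\theta^\nu(x,y(x))$, and let $\partial_{x^\nu}\Theta^\nu(x)$ be the Clarke subdifferential of $\Theta^\nu(\cdot,x^{-\nu})$ at $x^\nu$.

\begin{definition}
The \emph{residual} at $x\in X$ is
\[
\res(x):=\max_\nu\ \mathrm{dist}\bigl(0,\ \partial_{x^\nu}\Theta^\nu(x)+\Nc_{X^\nu}(x^\nu)\bigr).
\]
As in \cite{HTF}, $x$ is a \emph{C-stationary Nash equilibrium} if $\res(x)=0$.
For $q\in\R^n$, the \emph{tilted game} $\Gamma(q)$ is obtained by adding $(q^\nu)^\top x^\nu$ to $\theta^\nu$ for every $\nu$.
\end{definition}

We next describe the smooth pieces of the response.
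Let $s:=z-\lambda$, and let $\J(x):=\{i\mid s_i(x)=0\}$ be the set of degenerate constraints.
For $S\subset\{1,\dots,l\}$ let $\sigma^S_i:=1$ if $i\in S$ and $\sigma^S_i:=-1$ otherwise, and define
\[
P_S:=\{x\mid\sigma_i^Ss_i(x)\ge0\ \ \forall i\},\qquad\Sigma(x):=\{S\mid x\in P_S\}.
\]
The members of $\Sigma(x)$ are the vertices of a cube with coordinate set $\J(x)$.

Suppose that $(\dot y,\dot z,\dot\lambda)\ne0$ solves the linearization of the two equations in \eqref{eq:kkt} for fixed $x$, and that $\dot\lambda_i=0$ whenever $z_i>0$.
Then $\dot y\neq0$ by LICQ, and
\begin{equation}\label{eq:pos}
\dot\lambda^\top\dot z=\dot y^\top\Bigl(\nabla_yG+\sum_i\lambda_i\nabla^2_{yy}g_i\Bigr)\dot y>0.
\end{equation}
Given $S\in\Sigma(\bar x)$, replace the complementarity in \eqref{eq:kkt} by $\lambda_i=0$ $(i\in S)$ and $z_i=0$ $(i\notin S)$.
By \eqref{eq:pos}, this system has a nonsingular Jacobian.
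It therefore defines a $C^\infty$ \emph{branch} $(y^S,z^S,\lambda^S)$ near $\bar x$, which agrees with the response on $P_S$.
Put
\[
s^S:=z^S-\lambda^S,\qquad F^\nu_S(x):=\nabla_{x^\nu}\bigl[\theta^\nu(x,y^S(x))\bigr].
\]
The function $F_S^\nu$ is continuous on $P_S$.
By uniqueness in \eqref{eq:kkt}, the set $P_S$ is described near $\bar x$ by $\sigma^S_is^S_i(x)\ge0$, $i\in\J(\bar x)$.

A leader can move only its own variables, so it may be unable to enter some of the adjacent pieces.

\begin{definition}
For $S\in\Sigma(x)$, let
\[
K^\nu_S(x):=\{\delta\in\R^{n_\nu}\mid\sigma^S_i\nabla_{x^\nu}s^S_i(x)^\top\delta\ge0\ \ \forall i\in\J(x)\}.
\]
We call $S$ \emph{visible} to leader $\nu$ at $x$ if some $\delta$ satisfies all these inequalities strictly.
We put $V^\nu(x):=\co\{F_S^\nu(x)\mid S\text{ is visible to $\nu$ at $x$}\}$.
\end{definition}

\begin{lemma}\label{lem:sandwich}
For every $x\in X$,
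\[
V^\nu(x)\subset\partial_{x^\nu}\Theta^\nu(x)\subset\co\{F^\nu_S(x)\mid S\in\Sigma(x),\ K_S^\nu(x)\ne\{0\}\}.
\]
\end{lemma}
\begin{proof}
If $\delta$ satisfies the inequalities strictly, then $(x^\nu+t\delta,x^{-\nu})$ is interior to $P_S$ for small $t>0$.
This gives the first inclusion.
Now consider the slice on which $x^{-\nu}$ is fixed.
Near $x$ it is covered by the sets $P_S$, $S\in\Sigma(x)$, and $\nabla_{x^\nu}\Theta^\nu=F_S^\nu$ at almost every point of the slice that lies in $P_S$.
If $K^\nu_S(x)=\{0\}$, then $x$ is isolated in the intersection of $P_S$ with the slice.
The second inclusion follows.
\end{proof}

\begin{assumption}[General position]\label{as:gp}
For every $x\in X$ and $S\in\Sigma(x)$:
\begin{itemize}
\item[(G1)] the functions $s_i^S$, $i\in\J(x)$, restricted to the smallest face of $X$ containing $x$, have linearly independent derivatives at $x$;
\item[(G2)] for each $\nu$, any $n_\nu$ or fewer of the vectors $\nabla_{x^\nu}s_i^S(x)$, $i\in\J(x)$, are linearly independent.
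\end{itemize}
\end{assumption}

By (G1), $|\J(x)|\le\kappa$.
By (G2),
\begin{equation}\label{eq:all}
|\J(x)|\le n_\nu\ \Longrightarrow\ \text{every $S\in\Sigma(x)$ is visible to leader $\nu$ at $x$.}
\end{equation}

We call the lower level \emph{quadratic} if $G=Qy+Cx+c$ and $g=Ay+Dx+b$.
Here $A$ is block diagonal and the diagonal blocks of $Q$ are symmetric, with one block per follower.
Open sets of quadratic lower levels are understood in the linear space of such data.

\begin{proposition}\label{prop:generic}
Fix $X$, $Q$ and $A$.
For all $(C,c,D,b)$ outside a proper algebraic set, Assumption~\ref{as:basic} implies Assumption~\ref{as:gp}.
\end{proposition}
\begin{proof}
By LICQ, we need only consider sets $S$ for which the rows $A_i$, $i\notin S$, are independent.
Then $s^S\colon\R^n\to\R^l$ is affine and depends linearly on $(C,c,D,b)$.
Every affine map occurs: it determines $z^S$ and $\lambda^S$, and it is attained with $y^S=0$ when $Cx+c=-A^\top\lambda^S(x)$ and $Dx+b=-z^S(x)$.
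Outside a proper algebraic set of affine maps, any $n_\nu$ or fewer components have independent $x^\nu$-gradients.
Likewise, on the affine hull of each $e$-dimensional face of $X$, any $e$ or fewer components have independent derivatives and no $e+1$ have a common zero.
These properties imply (G1) and (G2), and there are finitely many $S$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n_1\le\dots\le n_N$ and $l$ be given, and let $\kappa=\min\{l,n\}$.
\begin{itemize}
\item[(a)] If $\kappa\le n_1$, every game satisfying Assumption~\ref{as:gp} has a C-stationary Nash equilibrium.
\item[(b)] If $\kappa=n_1+1$ and Assumption~\ref{as:gp} holds, then $\Gamma(q)$ has a C-stationary Nash equilibrium for almost every $q$.
However, every lower level in some nonempty open set of quadratic lower levels admits quadratic leaders' costs for which there is none.
\item[(c)] If $\kappa\ge n_1+2$, there is a nonempty open set of games with quadratic lower level and quadratic leaders' costs such that $\res(x)\ge1/2$ for all $x\in X$.
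\end{itemize}
In the negative statements, $X$ is a box, $m=l$, and the variables $y_i$ may be distributed among the followers in any way; in particular, one follower suffices.
\end{theorem}

Together with Proposition~\ref{prop:generic}, this shows that existence is generic for quadratic followers exactly when $\kappa\le n_1+1$.
Part (a) is the known closed graph case and is included for comparison.

\section{Existence of stationary Nash equilibria}\label{sec:exist}

\subsection{General followers}

For $S\in\Sigma(x)$ and $j\in\J(x)$, let $\Sigma_j(x,S)$ be the facet of the cube $\Sigma(x)$ formed by the sets $S'$ with $\sigma_j^{S'}=\sigma_j^S$.
The next lemma provides a substitute for the gradient of an invisible piece.
The substitute is a true subgradient, and it is compatible with every facet through that piece.

\begin{lemma}\label{lem:key}
Suppose that Assumption~\ref{as:gp} holds, $x\in X$, $|\J(x)|\le n_\nu+1$ and $S\in\Sigma(x)$.
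Put $C_j:=\co\{F^\nu_{S'}(x)\mid S'\in\Sigma_j(x,S)\}$.
Then
\[
H^\nu_S(x):=V^\nu(x)\cap\bigcap_{j\in\J(x)}C_j\ne\emptyset.
\]
\end{lemma}
\begin{proof}
If $S$ is visible, then $F^\nu_S(x)\in H^\nu_S(x)$.
Assume that it is not, and write $d:=n_\nu$ and $J:=\J(x)$.
By \eqref{eq:all}, $|J|=d+1$.
We omit $\nu$ and $x$ from the notation.

\emph{Step 1: coordinates.}
Let $W$ be the space of solutions $(\delta,\dot y,\dot z,\dot\lambda)$ to the linearization of the two equations in \eqref{eq:kkt}, where $\delta$ is the variation of $x^\nu$, subject to $\dot\lambda_i=0$ if $s_i>0$ and $\dot z_i=0$ if $s_i<0$.
For $i\in J$, put $(\beta_i,\mu_i):=(\dot z_i,\dot\lambda_i)$ if $i\in S$, and $(\beta_i,\mu_i):=(\dot\lambda_i,\dot z_i)$ otherwise.
Since the Jacobian of branch $S$ is nonsingular, $(\delta,\mu)$ are coordinates on $W$.
Hence $\beta$ and the variation $\dot\theta$ of the leader's cost have the form
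\[
\beta=B\delta+R\mu,\qquad\dot\theta=F_S^\top\delta+a^\top\mu .
\]
Taking $\delta=0$ in \eqref{eq:pos} shows that $R$ is positive definite.

The members of $\Sigma(x)$ are the symmetric differences $S\triangle U$, $U\subset J$.
The derivative of branch $S\triangle U$ is given by $\beta_i=0$ $(i\in U)$ and $\mu_i=0$ $(i\notin U)$.
Let $\eta^U\in\R^J$ solve
\[
(a+R^\top\eta)_i=0\quad(i\in U),\qquad\eta_i=0\quad(i\notin U).
\]
On this branch, $a^\top\mu=-(\eta^U)^\top R\mu=(\eta^U)^\top B\delta$.
Therefore
\begin{equation}\label{eq:grad}
F_{S\triangle U}=F_S+B^\top\eta^U.
\end{equation}

\emph{Step 2: visible pieces.}
The rows of $B$ are $\sigma^S_i(\nabla_{x^\nu}s^S_i)^\top$.
By (G2), $\ker B^\top$ is spanned by a vector $\varphi$ with no zero entry.
Put $\psi:=R^\top\varphi$.
A pair $(\beta,\mu)$ occurs in $W$ if and only if $\varphi^\top\beta=\psi^\top\mu$.
No $\psi_i$ vanishes, for otherwise $\sum_{j\ne i}\varphi_j\beta_j=0$ on branch $S\triangle\{i\}$, contrary to (G2).
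The set $S\triangle U$ is visible exactly when $\mu_i>0$ $(i\in U)$ and $\beta_i>0$ $(i\notin U)$ can be achieved on its branch.
This happens exactly when both signs occur among
\begin{equation}\label{eq:signs}
\varphi_i\quad(i\notin U),\qquad-\psi_i\quad(i\in U).
\end{equation}
As $S$ is invisible, we may take $\varphi>0$.
Let $I:=\{i\in J\mid\psi_i<0\}$; then $I\ne J$ because $\varphi^\top\psi>0$.
If $U$ has exactly one element outside $I$, then exactly one of the $d+1\ge2$ numbers \eqref{eq:signs} is negative, so $S\triangle U$ is visible.

\emph{Step 3: convex combinations.}
For $\alpha\in[0,1]^J$ consider the system
\begin{equation}\label{eq:alpha}
(1-\alpha_i)\eta_i+\alpha_i(a+R^\top\eta)_i=0\qquad(i\in J).
\end{equation}
All determinants in Cramer's rule are affine in each $\alpha_i$.
Hence the system is nonsingular, and its solution is the convex combination
\begin{equation}\label{eq:cramer}
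\eta(\alpha)=\frac{\sum_Up_U(\alpha)\det(R_{UU})\,\eta^U}{\sum_Up_U(\alpha)\det(R_{UU})},
\end{equation}
where the empty determinant is $1$.
(Formulas of this type are classical for weighted least squares \cite{BenTal}.)
Put $f(\alpha):=F_S+B^\top\eta(\alpha)$.

For $i\in I$, let $\alpha_i^*:=\varphi_i/(\varphi_i-\psi_i)\in(0,1)$.
With $\alpha_i=\alpha_i^*$, the $i$th equation in \eqref{eq:alpha} is unchanged when a multiple of $\varphi$ is added to $\eta$.
For $T\subset I$, these equations for $i\in T$ define an affine space of dimension $d+1-|T|$.
Its image $\mathcal A_T$ under $\eta\mapsto F_S+B^\top\eta$ therefore has dimension $d-|T|\ge0$.

\emph{Step 4: Helly's theorem.}
We prove by downward induction on $T\subset I$ that
\begin{equation}\label{eq:induct}
\mathcal A_T\cap V\cap\bigcap_{j\in J\setminus T}C_j\neq\emptyset.
\end{equation}
The sets $V$ and $C_j$, $j\in J\setminus T$, are $\dim\mathcal A_T+2$ in number.
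By Lemma~\ref{lem:helly}, it suffices to find a common point in $\mathcal A_T$ when any one of them is omitted.
Let $\alpha$ equal $\alpha^*$ on $T$ and $0$ elsewhere, and note that $C_j=\co\{F_{S\triangle U}\mid j\notin U\}$.
\begin{itemize}
\item If $V$ is omitted, take $f(\alpha)\in\mathcal A_T$. By \eqref{eq:grad} and \eqref{eq:cramer}, it is a convex combination of the $F_{S\triangle U}$ with $U\subset T$. So it lies in every $C_j$ with $j\notin T$.
\item If $C_j$ with $j\in I\setminus T$ is omitted, use \eqref{eq:induct} for $T\cup\{j\}$ and $\mathcal A_{T\cup\{j\}}\subset\mathcal A_T$. This case does not arise when $T=I$.
\item If $C_j$ with $j\notin I$ is omitted, change $\alpha_j$ to $1$. Then $f(\alpha)\in\mathcal A_T$ is a convex combination of the $F_{S\triangle U}$ with $j\in U\subset T\cup\{j\}$. These pieces are visible by Step 2. So $f(\alpha)$ lies in $V$ and in every $C_{j'}$ with $j'\notin T\cup\{j\}$.
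\end{itemize}
This proves \eqref{eq:induct}, and the case $T=\emptyset$ is the lemma.
\end{proof}

In the next two proofs, each $F^\nu_S$ is extended continuously from $X\cap P_S$ to $X$.
We also use the compact set
\[
Z:=\{(x,u)\in X\times[0,1]^l\mid s(x)\in\Nc_{[0,1]^l}(u)\}.
\]
Thus $(x,u)\in Z$ means that $u_i=1$ if $s_i(x)>0$ and $u_i=0$ if $s_i(x)<0$.
In that case $p_S(u)>0$ implies $S\in\Sigma(x)$.

\begin{theorem}\label{thm:exist}
Suppose that Assumption~\ref{as:gp} holds and $|\J(x)|\le n_1+1$ on $X$.
Then $\Gamma(q)$ has a C-stationary Nash equilibrium for almost every $q$.
If $|\J(x)|\le n_1$ on $X$, it has one for every $q$.
\end{theorem}
\begin{proof}
Put $k:=n_1+1$.

\emph{Step 1: a fixed point.}
For $|J|=k$, let $X_{S,J}:=\{x\in X\cap P_S\mid s_i(x)=0\ \forall i\in J\}$.
On this compact set, $\J(x)=J$ and $\Sigma(x)$ is constant.
Visibility is locally constant there.
For $n_\nu\ge k$ this follows from \eqref{eq:all}.
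For $n_\nu=k-1$, the visibility of a piece is decided by the signs of its vector $\varphi$ from the preceding proof, which can locally be chosen continuous and has no zero entry.
By Lemma~\ref{lem:key}, $H^\nu_S$ is therefore admissible on $X_{S,J}$.
Let $H^\nu_{S,J}$ be an admissible extension to $X$.

For $u\in[0,1]^l$, let $\hat u_i$ be the projection of $3u_i-1$ onto $[0,1]$, and let $\rho_J(u):=\prod_{i\in J}\min\{1,3u_i,3-3u_i\}$.
Define the admissible mappings
\[
\Phi^\nu(x,u):=\sum_Sp_S(\hat u)\Bigl[F_S^\nu(x)+\sum_{|J|=k}\rho_J(u)\bigl(H^\nu_{S,J}(x)-F^\nu_S(x)\bigr)\Bigr].
\]
Lemma~\ref{lem:kakutani}, applied on $X\times[0,1]^l$ with $-s(x)$ as the $u$-component, gives $(x,u)\in Z$ such that
\begin{equation}\label{eq:fix}
0\in q^\nu+\Phi^\nu(x,u)+\Nc_{X^\nu}(x^\nu)\qquad\forall\nu.
\end{equation}
Since $(x,\hat u)\in Z$ as well, only sets $S\in\Sigma(x)$ contribute.
Moreover, $\rho_J(u)=0$ unless $J=\J(x)$.

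If $|\J(x)|<k$, then $\Phi^\nu(x,u)\subset V^\nu(x)$ by \eqref{eq:all}.
If $J:=\J(x)$ has $k$ elements and $\rho_J(u)=1$, the same inclusion holds because $H_S^\nu(x)\subset V^\nu(x)$.
In both cases $x$ is a C-stationary Nash equilibrium by Lemma~\ref{lem:sandwich}.
This proves the last assertion of the theorem.

In the remaining case $\rho_J(u)<1$, so $\hat u_j\in\{0,1\}$ for some $j\in J$.
All contributing sets $S$ then lie in one facet $\Sigma'=\Sigma_j(x,S)$, the same for all leaders.
By the definition of $H^\nu_S$, \eqref{eq:fix} yields
\begin{equation}\label{eq:facet}
0\in q^\nu+\co\{F^\nu_{S'}(x)\mid S'\in\Sigma'\}+\Nc_{X^\nu}(x^\nu)\qquad\forall\nu.
\end{equation}

\emph{Step 2: releasing constraint $j$.}
We show that, for $q$ outside a null set, \eqref{eq:facet} persists at a nearby point where constraint $j$ is not degenerate.
Fix $S$, $J$, $j$ and a face $X'$ of $X$, and let $\Sigma'$ be the corresponding facet.
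By (G1), the set $X_{S,J}\cap\ri X'$ is covered by countably many charts $\chi(\cdot,0)$, where $\chi(\xi,t)\in\ri X'$ is $C^\infty$ and satisfies
\[
\sigma^S_js_j^S(\chi(\xi,t))=t,\qquad s^S_i(\chi(\xi,t))=0\quad(i\in J\setminus\{j\}).
\]
For small $t>0$, the point $x'=\chi(\xi,t)$ has $\J(x')=J\setminus\{j\}$ and $\Sigma(x')=\Sigma'$.

Let $\Nc'$ be the normal cone of $X$ along $\ri X'$, and let $\Delta$ be the simplex of probability vectors on $\Sigma'$.
Using the smooth branches, define
\[
\Psi_t(\xi,\pi,\zeta):=\Bigl(\sum_{S'\in\Sigma'}\pi^\nu_{S'}F^\nu_{S'}(\chi(\xi,t))\Bigr)_{\nu=1}^N+\zeta,
\]
where $(\pi,\zeta)$ ranges over the relative interior of one face of the polyhedron $\Delta^N\times\Nc'$.
Over all choices there are countably many such maps, and none depends on $q$.
By Sard's theorem, for almost every $q$ the point $-q$ is a regular value of every $\Psi_0$.

For such $q$, \eqref{eq:facet} says that one of the equations $\Psi_0=-q$ has a solution, and the derivative is surjective there.
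By the implicit function theorem, $\Psi_t=-q$ has a nearby solution for small $t>0$.
Thus \eqref{eq:facet} holds at a point $x'\in X$ with $\Sigma(x')=\Sigma'$ and $|\J(x')|=n_1$.
By \eqref{eq:all} and Lemma~\ref{lem:sandwich}, $x'$ is a C-stationary Nash equilibrium of $\Gamma(q)$.
\end{proof}

Since $|\J(x)|\le\kappa$, this proves the positive statements of Theorem~\ref{thm:main}.

\subsection{Decoupled followers}

We call the lower level \emph{decoupled} if, for all $x\in X$ and $i\in\J(x)$, the gradients $\nabla s_i^S(x)$, $S\in\Sigma(x)$, are positive multiples of one another.
This holds when each follower chooses a scalar subject to bounds and has a cost independent of the other followers.
It also holds when $Q$ is diagonal and $A=-I$, which is the lower level of Herty et al.\ \cite{Herty}.

\begin{theorem}\label{thm:decoupled}
Suppose that Assumption~\ref{as:gp} holds, the lower level is decoupled, and $|\J(x)|\le n_2$ on $X$.
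Then $\Gamma(q)$ has a C-stationary Nash equilibrium for almost every $q$.
\end{theorem}
\begin{proof}
For $\nu\ge2$ put $h^\nu(x,u):=\sum_Sp_S(u)F_S^\nu(x)$.
By \eqref{eq:all}, $h^\nu(x,u)\in V^\nu(x)$ on $Z$.
Consider the compact set
\[
Z_q:=\{(x,u)\in Z\mid0\in q^\nu+h^\nu(x,u)+\Nc_{X^\nu}(x^\nu)\ \ \forall\nu\ge2\},
\]
and let $I(x,u):=\{i\in\J(x)\mid u_i\in\{0,1\}\}$.

We claim that $|I(x,u)|\le n_1$ on $Z_q$ for almost every $q$.
Fix the face $X'$ with $x\in\ri X'$, the signs of $s(x)$, the set $I=I(x,u)$ and the values $u_i$, $i\in I$.
By (G1), $x$ ranges over a manifold of dimension $\dim X'-|\J(x)|$.
The vector $u$ has $|\J(x)|-|I|$ free coordinates, and the normal vectors lie in a space of dimension $n-\dim X'$.
Hence $(q^2,\dots,q^N)$ lies in a smooth image of a manifold of dimension $n-|I|$.
This image is null in $\R^{n-n_1}$ if $|I|>n_1$, which proves the claim.

Fix such a $q$, and let $(x,u)\in Z_q$.
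By (G2), there is $\delta\in\R^{n_1}$ such that $\nabla_{x^1}s_i^S(x)^\top\delta$ is nonzero for all $i\in\J(x)$ and has the sign of $2u_i-1$ for $i\in I(x,u)$.
By decoupling, these signs do not depend on $S$.
Choose $S\in\Sigma(x)$ so that $\sigma^S$ agrees with them on $\J(x)$.

Every $(x',u')\in Z$ close to $(x,u)$ satisfies $x'\in P_S$.
Indeed, $s_i$ keeps its sign if $i\notin\J(x)$, and $s_i(x')=0$ if $0<u_i<1$.
For $i\in I(x,u)$ we have $u_i'\ne1-u_i$, which gives $\sigma_i^Ss_i(x')\ge0$.
The same $\delta$ shows that $S$ is visible to leader $1$ at $x'$.

Thus, near each point of $Z_q$, one of the continuous functions $F^1_S$ is a selection of $V^1$ on $Z_q$.
A partition of unity, as in Browder \cite{Browder}, gives a continuous $h^1$ on $X\times[0,1]^l$ with $h^1(x,u)\in V^1(x)$ on $Z_q$.
Apply Lemma~\ref{lem:kakutani} to $(q^1+h^1,\dots,q^N+h^N,-s)$.
The solution lies in $Z_q$, so $h^\nu(x,u)\in V^\nu(x)$ for all $\nu$, and Lemma~\ref{lem:sandwich} completes the proof.
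\end{proof}

\section{Games without stationary Nash equilibria}\label{sec:non}

We describe responses by \emph{networks}
\[
y_i=\max\{0,s_i\},\qquad s_i\text{ affine in }(x,y_1,\dots,y_{i-1}),\qquad i=1,\dots,l.
\]
Throughout this section $|s_i|$ stands for $2y_i-s_i$, which is affine in $(x,y)$.
As is well known (see, e.g., \cite{Aydinoglu}), a network is a complementarity problem
\begin{equation}\label{eq:lcp}
0\le y\perp\lambda=Ly+Cx+c\ge0
\end{equation}
with $L$ unit lower triangular and $s=y-\lambda$.
Multiplying the $\lambda_i$ by positive constants does not affect $P_S$, $K_S^\nu$ or $F^\nu_S$.
We call a quadratic lower level an \emph{$\varepsilon$-realization} of a network if it satisfies Assumption~\ref{as:basic} and, after such a scaling, the coefficients of all $y^S$ and $s^S$ and the values of $s$ on $X$ are within $\varepsilon$ of those of the network.

\begin{lemma}\label{lem:realize}
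For every network, every $\varepsilon>0$ and every distribution of the variables $y_i$ among followers, the $\varepsilon$-realizations contain a nonempty open set.
\end{lemma}
\begin{proof}
Let $E:=\mathrm{diag}(\alpha,\alpha^2,\dots,\alpha^l)$, and let $Q$ be the symmetric matrix that agrees with $EL$ on and below the diagonal.
As $\alpha\downarrow0$, we have $E^{-1}Q\to L$ and $E^{-1/2}QE^{-1/2}\to I$.
Fix a small $\alpha$, so that $Q$ is positive definite.
Give every follower the cost $\frac12y^\top Qy+y^\top E(Cx+c)$ and nonnegativity constraints.

For all nearby data, $A$ is invertible.
So Assumption~\ref{as:basic} holds, and $y$ can be eliminated in favor of $z$.
In the variables $z$ and $E^{-1}\lambda$, system \eqref{eq:kkt} is then a complementarity problem with data as close to \eqref{eq:lcp} as we wish.
All principal minors of $L$ equal $1$, so each branch depends continuously on the data.
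So does the solution, uniformly on $X$, since it is unique and always lies on a branch.
\end{proof}

Below, $d:=n_1$ and $x^1=(r,v_1,\dots,v_{d-1})\in[-1,1]^d$.
All variables of the other leaders range over $[-3,3]$.
Both networks begin with $d-1$ units
\[
s'_j=v_j,\qquad\text{and we write}\quad\tau:=\sum_{j=1}^{d-1}|s_j'|.
\]
They are padded to $l$ units by units with $s_i\equiv1$, which are never degenerate.
On a branch $S$, we abbreviate $\sigma_i:=\sigma_i^S$ and $\xi_i:=(1+\sigma_i)/2$, and $\sigma_j'$ is the sign belonging to $s_j'$.

We repeatedly use the following \emph{endpoint rule}.
Suppose that $\res(x)<1/2$.
If some coordinate is at least $1/2$ throughout $\partial_{x^\nu}\Theta^\nu(x)$, then the corresponding variable is at its lower bound.
If it is at most $-1/2$ throughout, then the variable is at its upper bound.

\subsection{Robust nonexistence}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
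We have $l\ge d+2$, and the leaders $\nu\ge2$ together own at least two variables $t_1,t_2$.
Add the units
\begin{equation}\label{eq:net}
s_1=r-t_1,\qquad s_2=t_1+|s_1|+4\tau,\qquad s_3=r-t_2+\tfrac12y_2-\tau,
\end{equation}
and consider the linear costs
\begin{equation}\label{eq:cost}
\theta^1=8(y_3-y_1)-2y_2-r+9\tau,\qquad\theta^\nu=2|s_1|+|s_3|\quad(\nu\ge2).
\end{equation}
On each branch of the network, the partial derivatives are
\begin{equation}\label{eq:table}
\begin{aligned}
\frac{\partial\Theta^1}{\partial r}&=8(\xi_3-\xi_1)+2\xi_2\sigma_1\sigma_3-1,&
\frac{\partial\Theta^1}{\partial v_j}&=\sigma_j'(9+8\xi_3\sigma_2-8\xi_2),\\
\frac{\partial\Theta^\nu}{\partial t_1}&=-2\sigma_1+\sigma_3\xi_2(1-\xi_1),&
\frac{\partial\Theta^\nu}{\partial t_2}&=-\sigma_3.
\end{aligned}
\end{equation}
The last three have absolute value at least $1$, with signs $\sigma'_j$, $-\sigma_1$ and $-\sigma_3$.

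Take any $\varepsilon$-realization, and any costs whose gradients are within $\varepsilon$ of those of \eqref{eq:cost} at the points $(x,y(x))$, $x\in X$.
By Lemma~\ref{lem:realize}, these games include an open set of quadratic games.
For small $\varepsilon$, the derivatives \eqref{eq:table} change by less than $1/2$.
Suppose that $\res(x)<1/2$.

If $s_j'(x)>0$, then Lemma~\ref{lem:sandwich} and the endpoint rule give $v_j=-1$, which contradicts $|s_j'(x)-v_j|\le\varepsilon$.
The case $s_j'(x)<0$ is symmetric, so $s_j'(x)=0$.
In the same way, $s_1(x)>0$ would force $t_1=3$, and $s_1(x)<0$ would force $t_1=-3$, so $s_1(x)=0$.
It follows that
\[
s_2(x)=r+O(\varepsilon),\qquad s_3(x)=r+\tfrac12\max\{0,r\}-t_2+O(\varepsilon).
\]
The same argument applied to $t_2$ gives $s_3(x)=0$.

We now identify branches with $K^1_S(x)=\{0\}$.
A system of homogeneous linear inequalities that has only the zero solution keeps this property under small perturbations, so we may compute with the network.
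For a direction $(\dot r,\dot v)$, the inequalities belonging to $s_j'$ and $s_1$ are $\sigma'_j\dot v_j\ge0$ and $\sigma_1\dot r\ge0$.
They imply
\[
\dot s_2=|\dot r|+4\|\dot v\|_1,\qquad
\dot s_3=\begin{cases}\dot r-\|\dot v\|_1&\text{if }\xi_2=0,\\ \dot r+\frac12|\dot r|+\|\dot v\|_1&\text{if }\xi_2=1.\end{cases}
\]
Hence the cone is $\{0\}$ in each of the following cases:
\begin{itemize}
\item $(\xi_1,\xi_2,\xi_3)=(0,0,1)$, which requires $\dot r\le0\le\dot s_3$;
\item $(\xi_1,\xi_2,\xi_3)=(1,1,0)$, which requires $\dot s_3\le0\le\dot r$;
\item $s_2(x)=0$ and $\xi_2=0$, which requires $\dot s_2\le0$.
\end{itemize}

If $s_2(x)<0$, the remaining patterns are $(0,0,0)$, $(1,0,0)$ and $(1,0,1)$, with $r$-derivatives $-1$, $-9$ and $-1$ in \eqref{eq:table}.
Lemma~\ref{lem:sandwich} and the endpoint rule give $r=1$.
If $s_2(x)\ge0$, the remaining patterns are $(0,1,0)$, $(0,1,1)$ and $(1,1,1)$, with $r$-derivatives $1$, $5$ and $1$, so $r=-1$.
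Both conclusions contradict $s_2(x)=r+O(\varepsilon)$.
\end{proof}

\begin{remark}\label{rem:switch}
For $d=1$ and the unperturbed network, the mechanism is easy to see.
The rivals enforce $t_1=r$ and $t_2=r+\frac12\max\{0,r\}$.
After a small deviation $\delta$, the cost of leader $1$ is then $-r-\delta$ if $r<0$, and $-3r+\delta$ if $r\ge0$.
So its cost is locally affine in its own variable at every such point, and the slope jumps from $-1$ to $1$ without taking any value in between.
\end{remark}

\begin{remark}
With one follower, adding a slack constraint $\sum_iy_i\le\mathrm{const}$ makes the feasible set a simplex, and the standing assumptions of \cite{HTF} hold.
The smoothed games have stationary equilibria, but no limit of these is C-stationary.
Hence the additional hypothesis on partial Jacobians in the convergence theorem of \cite{HTF} cannot be dropped, even for generic games and even if the smoothing is changed.
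\end{remark}

\subsection{Nonexistence at the threshold}

The next construction builds on the difference of two absolute values, which is also used in \cite{Koren} to violate the closed graph condition.

\begin{proof}[Proof of the negative statement in Theorem~\ref{thm:main}(b)]
We have $l\ge d+1$.
Let $t$ be a variable of leader $2$, and let $t'$ collect the other variables of the leaders $\nu\ge2$.
Add the units $s_1=t+r+\tau$ and $s_2=t-r+\tau$, and take any $\varepsilon$-realization with $\varepsilon$ small.
On a fixed branch, the equations $s'_j=s_1=s_2=0$ and $t'=0$ form a nonsingular linear system.
Its solution $\bar x=O(\varepsilon)$ is a point at which these $d+1$ units are degenerate.
Let
\[
\theta^1=2(y_1-y_2)-r+3\tau,\qquad\theta^\nu=\bigl(t-\bar t-2(r-\bar r)\bigr)^2+\|t'\|^2\quad(\nu\ge2).
\]
Up to $O(\varepsilon)$, the branch derivatives of $\Theta^1$ are $2(\xi_1+\xi_2)-1$ in $r$ and $\sigma_j'(3+2\xi_1-2\xi_2)$ in $v_j$.

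Suppose that $\res(x)=0$.
Then $t'=0$ and $t-\bar t=2(r-\bar r)$, and the endpoint rule gives $s_j'(x)=0$ as before.
On a branch containing $x$, the $d+1$ units are linear in $x-\bar x$.
Hence $v-\bar v=O(\varepsilon)|r-\bar r|$, and
\[
s_1(x)=(3+O(\varepsilon))(r-\bar r),\qquad s_2(x)=(1+O(\varepsilon))(r-\bar r).
\]
If $r<\bar r$, then $\xi_1=\xi_2=0$, and the endpoint rule gives $r=1$, a contradiction.
If $r>\bar r$, then $\xi_1=\xi_2=1$.
If $r=\bar r$, the branches with $\xi_1=\xi_2=0$ have cone $\{0\}$, since in the network they require $\pm\dot r+\|\dot v\|_1\le0$.
In these last two cases, all remaining $r$-derivatives exceed $1/2$.
So $r=-1$, again a contradiction.
\end{proof}

\subsection{Hardness of deciding existence}

\begin{theorem}\label{thm:np}
Consider games with two leaders, boxes as strategy sets, a quadratic lower level, quadratic leaders' costs and rational data.
It is NP-hard to distinguish those in which the leaders have a Nash equilibrium from those with $\res\ge1/2$ on $X$.
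\end{theorem}
\begin{proof}
Given a 3-SAT formula in $k$ variables, take copies $i=0,\dots,k$ of \eqref{eq:net}--\eqref{eq:cost} with $d=1$.
Copy $i$ has variables $r_i,t_{i1},t_{i2}$ and costs $\theta^1_i,\theta^2_i$.
Leader $1$ owns all $r_i$, and leader $2$ owns the other variables.
Represent the $i$th Boolean variable by $(1+t_{i1})/2$ and its negation by $(1-t_{i1})/2$.
For each clause $c$, let $\ell_c$ be the sum of its literals.
Add the units $y_c=\max\{0,1-\ell_c\}$ and $y_*=\max\{0,1-\sum_cy_c\}$, and put
\[
\theta^1:=\theta^1_0+2r_0y_*-\sum_{i=1}^k\theta^1_i,\qquad\theta^2:=\sum_{i=0}^k\theta_i^2.
\]
The network is realized exactly by letting follower $j$ minimize $\alpha^j(y_j-s_j)^2/2$ over $y_j\ge0$.
Then $Q=EL$, with $E$ as in Lemma~\ref{lem:realize}.
For $\alpha=(2l\max|L_{ij}|)^{-2}$, the matrix $E^{-1/2}QE^{-1/2}$ has unit diagonal and other entries of modulus at most $1/(2l)$.
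So $Q$ is positive definite, and the data have polynomial size.

Suppose that $\res(x)<1/2$.
As before, leader $2$ enforces the relations of Remark~\ref{rem:switch} in every copy.
For $i\ge1$, the slope of $\Theta^1$ in $r_i$ is $1$ if $r_i<0$ and $-1$ otherwise, so $t_{i1}=r_i\in\{-1,1\}$.
If this assignment violates a clause, then $y_*=0$, and the endpoint rule for $r_0$ gives a contradiction.
Hence the formula is satisfiable.

Conversely, let $r_1,\dots,r_k\in\{-1,1\}$ encode a satisfying assignment, let $r_0=-1$, and choose $t$ as in Remark~\ref{rem:switch}.
Then $y_*=1$, and leader $2$ attains its least possible cost $0$.
As a function of a deviation to $r\in[-1,1]$, the reduced cost belonging to $\theta^1_i$ is $|r|$ if $r_i=-1$, and $r-4$ if $r_i=1$.
The functions $-|r|$ and $|r|+2r$ are minimized at $-1$, and $4-r$ is minimized at $1$.
So leader $1$ is at a global minimum too.
\end{proof}

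A Nash equilibrium is Bouligand stationary, and a Bouligand stationary equilibrium is C-stationary.
Hence deciding existence is NP-hard for both stationarity concepts of \cite{HTF}.

\section{Conclusion}\label{sec:concl}

We have shown that C-stationary Nash equilibria of MLMFGs with quadratic followers exist generically exactly when $\min\{l,n\}\le n_1+1$.
At the threshold, existence rests on Helly's theorem and needs a perturbation of the costs.
Above it, nonexistence is robust.

Two questions remain open.
First, Theorems~\ref{thm:exist} and~\ref{thm:decoupled} apply to nonlinear followers, but Assumption~\ref{as:gp} was shown to be generic only in the quadratic case.
For nonlinear data, (G2) can fail along hypersurfaces, and we do not know whether the generic threshold is the same.
Second, for decoupled quadratic followers we have generic existence up to $\kappa=\max\{n_1+1,n_2\}$, and we do not know whether this bound is sharp.

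\end{document}
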